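# Sparse Covariance Estimation for Strongly Mixing Time Series: Effective Sample Size and Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-run variance thresholding estimates a sparse covariance matrix at the independent-data rate when the tails and the $\alpha$-mixing coefficients decay at stretched exponential rates and $\log p$ is below a small power of $n$. This paper determines what is possible beyond these conditions. We construct a thresholding estimator from iterated medians of block covariances and bound its spectral-norm error under fourth-moment conditions and an arbitrary mixing rate $\alpha(\cdot)$. The error is governed by an effective sample size $N$, defined by $\int_N^{cn}t^{-1}\log\{1/\alpha(t)\}\,dt=\kappa\log p$. The upper bound holds for every $\kappa>2\log2$. For mixing rates ranging from polynomial to stretched exponential, a minimax lower bound of the same form holds for every $\kappa<2\log2$. If $\alpha(k)=\exp(-Kk^{\gamma})$ with $\gamma<1$, the independent-data rate persists up to $\log p\asymp n^\gamma$, and no estimator is consistent beyond this order. If $\alpha(k)=k^{-\rho}$, the critical dimension is $\log p\sim\rho(\log n)^2/(4\log2)$, and we find the exact minimax exponent below it. Support recovery is also established.

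## 1 Introduction

Large covariance matrices enter portfolio selection, network analysis and many multivariate procedures. When the number of series $p$ is large relative to the sample size $n$, accurate estimation in the spectral norm requires structure. A common choice is sparsity, under which each series has appreciable covariance with only a few others.

For independent observations the theory is well developed. Bickel and Levina (2008) and Rothman, Levina and Zhu (2009) analysed entrywise thresholding. If the rows satisfy $\sum_j|\sigma_{ij}|^\iota\le s_1$, the error is of order
$$
s_1(\log p/n)^{(1-\iota)/2}, \tag{1}
$$
and Cai and Zhou (2012) proved that this rate is minimax. Cai and Liu (2011) introduced entry-specific thresholds. Avella-Medina et al. (2018) obtained (1) under fourth moments by thresholding a robust pilot estimator.

For time series, Chen, Xu and Wu (2013) used functional dependence measures, and Shu and Nan (2019) treated linear spatio-temporal models. Xu et al. (2026) obtained entrywise rates within a factor $\log n$ of the independent-data rate under fourth moments and geometric functional dependence. Under geometric $\alpha$-mixing, related results are due to Dendramis, Giraitis and Kapetanios (2021) and Wang and Tsay (2023).

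The closest work is Zhang and Gao (2026), who scale each threshold by an estimated long-run variance. They assume $E\exp(K_1|y_{it}|^{\gamma_1})\le K_2$ and $\alpha_p(k)\le\exp(-K_3k^{\gamma_2})$, with $\gamma_1\le2$ and $\gamma_2\le1$. Their Theorem 1 gives (1) for a sufficiently large threshold constant, and requires
$$
\log p=o\big(n^{1/(8/\gamma_1+2/\gamma_2-1)}\big). \tag{2}
$$
The exponent in (2) is at most $\gamma_2/(2+3\gamma_2)\le1/5$. Two questions arise.

- For a given mixing rate, how large can $p$ be before (1) becomes unattainable?
- What is the best rate after that point, and when does consistent estimation become impossible?

Deviation bounds for a single entry do not answer them. For instance, the median-of-means bounds of Lovas and Tukora (2026) have polynomially small failure probability under polynomial mixing, so a union bound reaches only polynomial dimension. Coupling with independent blocks calls for $\beta$-mixing, which is much more restrictive in high dimensions (Han and Wu, 2019).

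This paper makes three contributions. First, we give a long-run variance thresholding estimator and its rate under fourth-moment conditions and any mixing rate. In the setting of Zhang and Gao with $\gamma_2<1$, it attains (1) for $\log p\le cn^{\gamma_2}$ and every threshold constant $\delta\ge2$. Second, we prove a lower bound that identifies the constant $2\log2$ in the effective sample size. The factor two comes from the $p^2$ entries. It is not evident that all of them count, since they are functions of only $p$ series. We show that they do, using a process built from a random parity-check code. Third, we answer both questions for stretched exponential and polynomial mixing.

Section 2 describes the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in Section 5. We write $\|\cdot\|_2$ for the spectral norm, $\Phi$ for the standard normal distribution function, and $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from zero and infinity. Logarithms are natural, and limits are taken as $n\to\infty$ and $p=p_n\to\infty$.

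## 2 Methodology

### 2.1 Setting and Method

Let $\boldsymbol y_t=(y_{1t},\dots,y_{pt})'$, $t\in\mathbb Z$, be fourth-order stationary with unknown mean $\boldsymbol\mu$ and covariance matrix $\boldsymbol\Sigma_y=(\sigma_{ij})$. We observe $\boldsymbol y_1,\dots,\boldsymbol y_n$. The mixing coefficients are
$$
\alpha_p(k)=\sup_t\ \sup\big\{|P(A\cap A')-P(A)P(A')|:\ A\in\sigma(\boldsymbol y_s,s\le t),\ A'\in\sigma(\boldsymbol y_s,s\ge t+k)\big\}.
$$
Put $z_{ij,t}=(y_{it}-\mu_i)(y_{jt}-\mu_j)$. Its long-run variance, when it exists, is $\theta_{ij}=\lim_m m^{-1}\operatorname{Var}(\sum_{t\le m}z_{ij,t})$.

We apply a thresholding function $s_\lambda$ to a pilot estimate of each entry. We require only that
$$
s_\lambda(z)=0\ \text{ for }|z|\le\lambda,\qquad |s_\lambda(z)-z|\le\lambda\ \text{ for all }z. \tag{3}
$$
The hard, soft and adaptive lasso rules all qualify.

### 2.2 Estimation

Choose an odd integer $r$ and positive integers $J$ and $B$. Divide the sample into $r^J$ consecutive *segments* of length $n_0=\lfloor nr^{-J}\rfloor$. Divide each segment into $B$ consecutive *blocks* of length $m=\lfloor n_0/B\rfloor$. Leftover observations are discarded. Let $\hat\sigma_{ij,b}$ be the sample covariance in block $b$, centred at the block means and with divisor $m$.

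For $v=1,2,3$, take the $\lceil vB/4\rceil$-th smallest $\hat\sigma_{ij,b}$ in each segment. Split the resulting $r^J$ numbers into consecutive groups of $r$, and replace each group by its median. Repeat until one number $Q_{ij}(v)$ remains. This combines the median of means (Nemirovsky and Yudin, 1983) with the remedian (Rousseeuw and Bassett, 1990). By monotonicity, $Q_{ij}(1)\le Q_{ij}(2)\le Q_{ij}(3)$.

The pilot estimate is $Q_{ij}(2)$, and the interquartile range supplies the long-run scale:
$$
\hat\theta_{ij}=m\Big\{\frac{Q_{ij}(3)-Q_{ij}(1)}{2\Phi^{-1}(3/4)}\Big\}^2,\qquad
\lambda_{ij}=\delta\sqrt{\frac{\max(\hat\theta_{ij},\theta_0)}{m}},\qquad
\widehat{\boldsymbol\Sigma}^*_y=\big(s_{\lambda_{ij}}\{Q_{ij}(2)\}\big)_{p\times p}.
$$
Here $\delta\ge2$ and the floor $\theta_0\ge0$ are fixed constants.

## 3 Theoretical Properties

### 3.1 Asymptotic properties when $n\to\infty$ and $p\to\infty$

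The constants in the following assumptions, and the function $h$, do not depend on $n$ or $p$. The sparsity level $s_1$ may diverge.

**Assumption 1.** For some $\iota\in[0,1)$, $\max_i\sum_j|\sigma_{ij}|^\iota\le s_1$, where $0^0=0$.

**Assumption 2.** For all $i,j$ and $m\ge1$, $\operatorname{Var}(\sum_{t=1}^my_{it})\le C_Um$ and $\operatorname{Var}(\sum_{t=1}^mz_{ij,t})\le C_Um$.

**Assumption 3.** For all $k\ge1$, $\alpha_p(k)\le e^{-h(k)}$, where $h:[1,\infty)\to[0,\infty)$ is nondecreasing and unbounded. For some $\gamma\in(0,1)$ and $t_0\ge1$ with $h(t_0)\ge1$, the ratio $h(t)/t^\gamma$ is nonincreasing on $[t_0,\infty)$.

Assumption 3 holds for some $h$ whenever $\sup_p\alpha_p(k)\to0$. Indeed, put $h_0(k)=\min\{k,-\log\sup_p\alpha_p(k)\}$ and take $h(t)=\inf_kh_0(k)\max(1,t/k)^{1/2}$. The next assumption is optional. It allows the floor $\theta_0$ to be zero.

**Assumption 4.** For some $q>2$, $\sup_{i,t}E|y_{it}-\mu_i|^{2q}\le C_q$ and $\sum_ke^{-(1-2/q)h(k)}<\infty$. Moreover, $\theta_{ij}\ge C_L>0$ for all $i,j$.

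For $\kappa,c>0$, define the *effective sample size* and the associated accuracy by
$$
N(\kappa,c)=\min\Big\{x\ge t_0:\int_x^{cn}\frac{h(t)}t\,dt\le\kappa\log p\Big\},\qquad
\varepsilon(\kappa,c)=\Big[\frac{\min\{\log p,\ h(N(\kappa,c))\}}{N(\kappa,c)}\Big]^{1/2}. \tag{4}
$$

**Theorem 1.** *Let Assumptions 1–3 hold and fix $\kappa>2\log2$. There is an odd integer $r$, depending only on $\kappa$ and $\gamma$, with the following property. Put $c=1/(2r^2)$ and suppose that $N=N(\kappa,c)\to\infty$. Let $J$ be the largest integer with $nr^{-J}\ge N$, and let $B=\lfloor\min\{\log p,h(n_0)\}\rfloor$. If either $\theta_0\ge8C_U$ or Assumption 4 holds, then for every $\delta\ge2$ there is a constant $C$ such that*
$$
P\Big\{\|\widehat{\boldsymbol\Sigma}^*_y-\boldsymbol\Sigma_y\|_2\le Cs_1\,\varepsilon(\kappa,c)^{1-\iota}\Big\}\to1,
$$
*uniformly over the processes satisfying the assumptions.*

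**Remark 1.** If $\log p=o\{h(n)\}$, then $N\sim cn$, and eventually $J=2$ and $B=\lfloor\log p\rfloor$. The rate is then (1), and the tuning depends on $h$ only through $\gamma$. If $\log p=O(\log n)$, then $N=n^{1-o(1)}$ for every unbounded $h$. In polynomial dimension the error is therefore at most $s_1n^{-(1-\iota)/2+o(1)}$, however slowly the process mixes.

### 3.2 Support recovery

**Theorem 2.** *In the setting of Theorem 1, let Assumption 4 hold and take $\theta_0=0$. If every nonzero entry satisfies $|\sigma_{ij}|\ge4\delta\sqrt{\theta_{ij}/m}$, then*
$$
P\{\operatorname{supp}(\widehat{\boldsymbol\Sigma}^*_y)=\operatorname{supp}(\boldsymbol\Sigma_y)\}\to1.
$$

Here $m^{-1/2}\asymp\varepsilon(\kappa,c)$. When $N\asymp n$, the required signal is of order $\sqrt{\theta_{ij}\log p/n}$.

### 3.3 Minimax lower bound

Let $\mathcal P$ be the class of fourth-order stationary processes satisfying Assumptions 1–3 with given $\iota$, $s_1$, $h$ and $C_U\ge4$.

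**Theorem 3.** *Suppose that $\liminf_{t\to\infty}h(t)/\log t>0$, that $4\le s_1\le n$, and that $s_1n^{\iota/2}\le p^\nu$ for some $\nu<1$. For every $0<\kappa<2\log2$ there are constants $c',c''>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\widehat{\boldsymbol\Sigma}}\ \sup_{P\in\mathcal P}
P\Big\{\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma_y\|_2\ge c''s_1\,\varepsilon(\kappa,c')^{1-\iota}\Big\}\ge\frac12,
$$
*where the infimum is over all estimators.*

*The supremum may be restricted to processes with $\lambda_{\min}(\boldsymbol\Sigma_y)\ge1/3$ and $4/45\le\theta_{ij}\le4$ whose joint moments up to order four are those of an i.i.d. sequence. If $N(\kappa,c')$ is bounded, the observations may also be taken uniformly bounded.*

The constant $2\log2$ in Theorem 1 is therefore sharp. The loss from dependence occurs even when every product series $z_{ij,t}$ is serially uncorrelated, so it cannot be read from the long-run variances.

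### 3.4 Comparison with other thresholding results

The tail, long-run variance and mixing conditions of Zhang and Gao (2026) imply Assumptions 2–4, by Davydov's covariance inequality. The following corollary thus applies to their model with $\theta_0=0$. In both corollaries, the lower bounds are under the conditions on $s_1$ in Theorem 3.

**Corollary 1.** *Let $h(t)=K_3t^{\gamma_2}$ with $0<\gamma_2<1$. There are constants $c_1,c_2>0$ such that the following hold.*

*(i) If $\log p\le c_1n^{\gamma_2}$, the estimator of Theorem 1 attains the rate (1).*

*(ii) If $\log p\ge c_2n^{\gamma_2}$, the minimax error is at least a constant multiple of $s_1$, even for uniformly bounded observations.*

For Gaussian-type tails and $\gamma_2=1/2$, condition (2) reads $\log p=o(n^{1/7})$. Corollary 1 extends this to the optimal order $n^{1/2}$, without exponential moments. If $\gamma_2=1$, part (i) applies with every exponent below one, compared with at most $1/5$ in (2).

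**Corollary 2.** *Let $h(t)=\rho\log t$ with $\rho>0$, so that $\alpha_p(k)\le k^{-\rho}$. Put*
$$
x_n=\frac{4\log2}{\rho}\cdot\frac{\log p}{(\log n)^2}.
$$

*(i) If $\log p=O(\log n)$, the minimax rate over $\mathcal P$ is (1). If $\log p/\log n\to\infty$ and $\log p=o(n)$, no estimator attains (1).*

*(ii) If $x_n\to x\in[0,1)$, the minimax rate over $\mathcal P$ is*
$$
s_1\,n^{-\frac{1-\iota}{2}\sqrt{1-x}\,+\,o(1)}.
$$

*(iii) If $\liminf x_n>1$, the minimax error is at least a constant multiple of $s_1$, even for uniformly bounded observations.*

## 4 Conclusion

The effective sample size (4) describes the joint cost of dimension and strong mixing in sparse covariance estimation. It gives the optimal order of the dimension under stretched exponential mixing. Under polynomial mixing it gives the exact minimax exponent and the critical dimension.

The upper bound concerns the estimator of Section 2.2, rather than the thresholded sample covariance. It is asymptotic, and the proof uses a large base $r$. The least favourable processes are fourth-order stationary, as in the model of Zhang and Gao, but need not be strictly stationary. We do not determine whether strict stationarity changes the constant $2\log2$, or whether light tails change the exponent in Corollary 2(ii). Logarithmic factors at the geometric endpoint $\gamma_2=1$ are also not treated.

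## 5 Appendix: Proofs

Below, $C$ denotes a constant independent of $n$ and $p$, not necessarily the same at each occurrence.

The first lemma controls one segment. Its proof follows the recursive splitting idea of Merlevède, Peligrad and Rio (2011).

**Lemma 1.** *There are $c_0,B_0>0$, depending only on $\gamma$, with the following property. Let $B\ge B_0$, and let $I_b$ be an indicator determined by the $b$-th of $B$ consecutive blocks of length $m$. If $\alpha_p(gm)\le\exp\{-\frac B2(g/B)^\gamma\}$ for $1\le g\le B$, then*
$$
P\Big\{\sum_{b=1}^B(I_b-EI_b)\ge B/8\Big\}\le e^{-c_0B}.
$$

**Proof.** Let $L_0$ be a large integer and put $\vartheta=128/L_0\le1/4$. Let $\psi(L)\ge0$ be the maximum of $\log Ee^{\vartheta S}$ over sums $S$ of at most $L$ consecutive terms $I_b-EI_b$.

Since $\alpha_p(gm)\le\exp(-g^\gamma/2)$, such a sum has variance at most $C_\gamma L$. For $L=L_0$ we have $|\vartheta S|\le128$, so $Ee^{\vartheta S}\le1+e^{128}\vartheta^2C_\gamma L_0$. Hence $\psi(L_0)\le\log2$ if $L_0$ is large.

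For $L<B$, put $g_L=\lceil B(4\vartheta L/B)^{1/\gamma}\rceil\le B$. Then $\alpha_p(g_Lm)\le e^{-2\vartheta L}$. Split a sum of at most $2L$ terms into the first $L$ terms, the next $g_L$ terms and the rest, where later parts may be short or empty. Bound the middle part by $g_L$. For nonnegative bounded $X$ and $Y$ with mixing coefficient $\alpha$, we have $\operatorname{Cov}(X,Y)\le\alpha\|X\|_\infty\|Y\|_\infty$. Therefore
$$
e^{\psi(2L)}\le e^{\vartheta g_L}\{e^{2\psi(L)}+1\},\qquad\text{so}\qquad\psi(2L)\le2\psi(L)+\vartheta g_L+\log2.
$$
Iterate over $L=L_0,2L_0,\dots$ until a length $L'\in[B,2B)$ is reached. Because $\gamma<1$, summing a geometric series gives $\sum_Lg_L/(2L)\le1/L_0+C_\gamma\vartheta$. For large $L_0$ it follows that
$$
\frac{\psi(L')}{L'}\le\frac2{L_0}+\vartheta\Big(\frac1{L_0}+C_\gamma\vartheta\Big)\le\frac{\vartheta}{32}.
$$
Thus $\psi(B)\le\vartheta B/16$, and Markov's inequality gives the claim with $c_0=\vartheta/16$. ∎

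The next lemma replaces the union bound. It uses the following inequality for finitely valued random vectors $X,Y$ with mixing coefficient $\alpha$ and Euclidean norms at most $R$:
$$
|E\langle X,Y\rangle-\langle EX,EY\rangle|\le8\alpha R^2. \tag{5}
$$
Inequalities of this kind are due to Dehling and Philipp (1982). To obtain (5), note that $|\operatorname{Cov}\{f(X),g(Y)\}|\le4\alpha$ whenever $|f|,|g|\le1$. Then apply Grothendieck's inequality, whose real constant is less than two (Krivine, 1979).

**Lemma 2.** *Let $w=2^\ell$. Let $T_1,\dots,T_w$ be random subsets of a finite set, determined by successive time intervals at distance at least $g$ from one another. Suppose that $\alpha_p(g)\le a$ with $a>0$, that $|T_i|\le Z$, and that $P(u\in T_i)\le q$ for all $u,i$. Then, for $x>0$,*
$$
P\big[|T_1\cap\dots\cap T_w|>\{x(q+8a)\}^\ell Z\big]\le(w-1)/x.
$$

**Proof.** We use induction on $\ell$, the case $\ell=0$ being trivial. Put $Z'=\{x(q+8a)\}^{\ell-1}Z$. Let $T'$ and $T''$ be the intersections of the first and the last $w/2$ sets, each replaced by the empty set if its size exceeds $Z'$. By induction, a replacement occurs with probability at most $(w-2)/x$. Applying (5) to the indicator vectors gives
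$$
E|T'\cap T''|\le\sum_uP(u\in T')P(u\in T'')+8aZ'\le(q+8a)Z'.
$$
Markov's inequality finishes the proof. ∎

**Lemma 3.** *Under Assumption 3, $r$ can be chosen so that the tuning in Theorem 1 has the following property. Let $v\in\{1,2,3\}$ and let $x_{ij}$ be nonrandom.*

*(a) If $P(\hat\sigma_{ij,b}\le x_{ij})\ge v/4+1/8$ for all $i,j,b$, then $P\{Q_{ij}(v)\le x_{ij}\text{ for all }i,j\}\to1$.*

*(b) If $P(\hat\sigma_{ij,b}<x_{ij})\le v/4-1/8$ for all $i,j,b$, then $P\{Q_{ij}(v)\ge x_{ij}\text{ for all }i,j\}\to1$.*

*Both limits are uniform over the processes and the $x_{ij}$.*

**Proof.** We prove (a); part (b) follows by reversing the inequalities. Put $w=2^\ell$ and $r=4w+1$, with $\ell\ge3$ so large that
$$
w\ge\max(4/c_0,\ r^\gamma+1),\qquad(\ell-2)\kappa>2\log r. \tag{6}
$$
This is possible because $\gamma<1$ and $\kappa>2\log2$. For large $n$ we have $N/2\le n_0<rN$ and $J\ge2$. Also $B,m\to\infty$ and $m^{-1/2}\asymp\varepsilon(\kappa,c)$.

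The iterated medians form an $r$-ary tree. A node at level $l$ covers $n_l=r^ln_0$ time points. Call the entry $(i,j)$ *bad* at a node if its value there exceeds $x_{ij}$. Let $q_l$ be the largest probability that a given entry is bad at a given node of level $l$. Put $a_l=\max\{e^{-h(n_l)},p^{-3}\}$. Then $a_0\to0$ and $a_l^{r^\gamma}\le a_{l+1}\le a_l$.

*Single entries.* For $1\le g\le B$ we have $h(gm)\ge(gm/n_0)^\gamma h(n_0)\ge\frac B2(g/B)^\gamma$. Lemma 1, applied to the indicators of $\{\hat\sigma_{ij,b}>x_{ij}\}$, gives $q_0\le e^{-c_0B}\le a_0^{c_0/4}$. Hence $q_0^w\le a_0$.

An entry that is bad at a node is bad at $2w+1$ or more of its children. Even after any two children are removed, it is bad at $w$ children whose indices have the same parity. These children are pairwise nonadjacent, so
$$
q_{l+1}\le2^r(q_l^w+wa_l).
$$
If $q_l^w\le a_l$, then $q_{l+1}\le Ca_l$, and (6) gives $q_{l+1}^w\le C^wa_0\,a_l^{r^\gamma}\le a_{l+1}$ for large $n$. By induction, $q_l\le Ca_{l-1}$ for all $l\ge1$.

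*The number of bad entries.* Put $Z_1=p^2$ and $Z_{l+1}=a_{l-1}^{\ell-2}Z_l$. Call a node of level $l\ge1$ *heavy* if it has more than $Z_l$ bad entries. Let $\pi_l$ be the largest probability that such a node is heavy, so that $\pi_1=0$. Attach to each node its set of bad entries if it is not heavy, and the empty set otherwise.

Suppose that a node of level $l+1$ has at most two heavy children. Its bad entries are then covered by at most $2^r$ intersections, each of $w$ sets attached to pairwise nonadjacent children. Apply Lemma 2 with $x=a_{l-1}^{-1/\ell}$. Except with probability $wa_0^{1/\ell}$, any one such intersection has size at most
$$
Ca_{l-1}^{\ell-1}Z_l\le2^{-r}Z_{l+1}.
$$
On the other hand, three heavy children include two that are nonadjacent. Consequently
$$
\pi_{l+1}\le r^2(\pi_l^2+a_0)+2^rwa_0^{1/\ell},
$$
and induction gives $\max_l\pi_l=O(a_0^{1/\ell})\to0$.

It remains to show that $Z_J<1$. This is clear if $a_l=p^{-3}$ for some $l\le J-2$. Otherwise, since $n_0/r<N$ and $n_{J-2}\ge cn$,
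$$
\sum_{l=0}^{J-2}\log\frac1{a_l}=\sum_{l=0}^{J-2}h(n_l)\ge\frac1{\log r}\int_N^{cn}\frac{h(t)}t\,dt=\frac{\kappa\log p}{\log r}.
$$
By (6), $\log Z_J<0$. So with probability tending to one, no entry is bad at the root. ∎

**Proof of Theorem 1.** We first show that, with probability tending to one,
$$
|Q_{ij}(2)-\sigma_{ij}|\le\tfrac34\lambda_{ij}\quad\text{and}\quad\lambda_{ij}\le Cm^{-1/2}\qquad\text{for all }i,j. \tag{7}
$$
With bars denoting block averages,
$$
\hat\sigma_{ij,b}-\sigma_{ij}=(\bar z_{ij}-\sigma_{ij})-(\bar y_i-\mu_i)(\bar y_j-\mu_j).
$$
By Assumption 2, the first term has variance at most $C_U/m$, and the second has absolute mean at most $C_U/m$.

Suppose that $\theta_0\ge8C_U$. For large $n$,
$$
P\big(|\hat\sigma_{ij,b}-\sigma_{ij}|>4\sqrt{C_U/m}\big)\le1/9+\sqrt{C_U/m}\le1/8.
$$
By Lemma 3, with probability tending to one all the $Q_{ij}(v)$ lie within $4\sqrt{C_U/m}$ of $\sigma_{ij}$. Then $\hat\theta_{ij}\le36C_U$, and (7) follows from $\frac34\cdot2\sqrt8>4$.

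Suppose instead that Assumption 4 holds. We use the following case of Rio (2017, Theorem 4.4). Let the rows of a centred triangular array have uniformly bounded $q$-th moments and a common mixing bound with $\sum_k\alpha(k)^{1-2/q}<\infty$. If the variance of the row sum is at least a constant times the row length, then the standardized row sums converge in law to $N(0,1)$.

By Davydov's inequality, $m\operatorname{Var}(\bar z_{ij})-\theta_{ij}\to0$ uniformly. Apply Rio's theorem along arbitrary sequences of processes, entries and blocks. It shows that $\sqrt{m/\theta_{ij}}\,(\hat\sigma_{ij,b}-\sigma_{ij})$ converges in law to $N(0,1)$, uniformly. Since $\Phi(0)=1/2$ and $\Phi(1.2)>7/8$, Lemma 3 gives, with probability tending to one and for all $i,j$,
$$
\sigma_{ij}-1.2\sqrt{\theta_{ij}/m}\le Q_{ij}(1)\le\sigma_{ij}\le Q_{ij}(3)\le\sigma_{ij}+1.2\sqrt{\theta_{ij}/m}.
$$
As $1.34<2\Phi^{-1}(3/4)<1.35$, we obtain
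$$
|Q_{ij}(2)-\sigma_{ij}|\le1.35\sqrt{\hat\theta_{ij}/m},\qquad\sqrt{\hat\theta_{ij}}\le1.8\sqrt{\theta_{ij}}. \tag{8}
$$
Since $\delta\ge2$ and $\theta_{ij}\le C_U$, this again gives (7).

Now work on the event (7). If $|\sigma_{ij}|\le\lambda_{ij}/4$, the entry is estimated by zero. Otherwise, by (3), its error is at most $7\lambda_{ij}/4$. In both cases the error is at most
$$
7\min(|\sigma_{ij}|,\lambda_{ij})\le C|\sigma_{ij}|^\iota m^{-(1-\iota)/2}.
$$
The spectral norm of a symmetric matrix is at most its largest absolute row sum. Assumption 1 and $m^{-1/2}\asymp\varepsilon(\kappa,c)$ give the result. ∎

**Proof of Theorem 2.** On the events (7) and (8), every zero entry is estimated by zero. A nonzero entry satisfies $|\sigma_{ij}|>2\lambda_{ij}$, so $|Q_{ij}(2)|>\lambda_{ij}$. By (3), its estimate is nonzero. ∎

For the lower bound, we construct a mixing process whose coordinates have few possible paths on $\{1,\dots,n\}$. Two uncorrelated coordinates then often follow the same path by chance, which hides a correlated pair.

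The construction uses parity checks in minimal-span form (Kschischang and Sorokine, 1995). Their endpoints form a juggling pattern, as in Knutson, Lam and Speyer (2013). Parity constraints are also a known source of processes with limited independence; see Bradley and Pruss (2009).

**Lemma 4.** *Let $h$ be as in Theorem 3, let $0<\eta<1/16$, and put $\beta=(1+\eta)/\{(1-8\eta)\log2\}$. There are constants $M_0\ge2$ and $C_0$, depending only on $h$ and $\eta$, such that the following holds for large $n$.*

*Let $M$ be an integer in $[M_0,n]$, and let $\pi\in(0,1)$ satisfy $M\pi\le h(M)$. Let $\zeta_t$ be i.i.d., equal to $\pm\pi^{-1/4}$ with probability $\pi/2$ each and to zero otherwise. Then there are random signs $e_{gt}$, $g\ge1$, $t\in\mathbb Z$, such that $f_{gt}=\zeta_te_{gt}$ has these properties.*

*(a) Its joint moments up to order four are the same as if the $e_{gt}$ were i.i.d. fair signs independent of $(\zeta_t)$.*

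*(b) The sequence $\boldsymbol f_t=(f_{gt})_{g\ge1}$ has mixing coefficients at most $e^{-h(k)}$.*

*(c) There are a $\sigma$-field $\mathcal G$ and an event in $\mathcal G$ of probability at least $1-2/n$ on which, given $\mathcal G$, the paths $(f_{gt})_{1\le t\le n}$, $g\ge1$, are i.i.d. and uniform on a set of size $Q$, where*
$$
\log Q\le\beta\int_M^{64n}\frac{h(t)}t\,dt+C_0h(n).
$$

**Proof.** Take $M_0\ge t_0$, and redefine $h(t)=h(t_0)$ for $0<t<t_0$. This only strengthens (b), and it makes $h(t)/t$ decrease to zero on $(0,\infty)$.

*Step 1: the code.* Put
$$
D=\lceil3h(2M)+8\log n\rceil,\qquad\tau=M/D,
$$
and let $L_*$ be the power of two in $[2D/\eta,4D/\eta)$. For $j\ge1$, let $H_j^0$ be the least positive integer $H$ with
$$
H\ge\beta h(2^{j+4}\tau H). \tag{9}
$$
Every real $H\ge H_j^0$ satisfies (9), and $H_j^0$ is nondecreasing in $j$. Put $L_j=\max(L_*,2^jH_j^0)$ and $H_j=2^{-j}L_j$. Then $H_j$ is an integer, and $H_j\ge h(M)$ by (9).

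For $L>0$, let $i=i(L)$ be the number of indices $j$ with $L_j\le L$, and put
$$
F(L)=\sum_{j\le i}H_j+2^{-i}L.
$$
If $L\ge L_1$, then (9) gives
$$
F(L)\ge H(L):=2^{-i}\max(L_i,L/2)\ge\beta h(8\tau L). \tag{10}
$$

We use a second copy of $\mathbb Z$, whose elements are called *positions*. Position $l$ has *type* $j$ if $2^{j-1}$ is the largest power of two dividing $3l+1$. The positions of type $j$ form one residue class modulo $2^j$, and those of type greater than $j$ form another.

For $l$ of type $j$, put $l^+=l+L_j$. The map $l\mapsto l^+$ is a type-preserving bijection, and we call its orbits *chains*. There are $H_j$ chains of type $j$. Hence the number of chains meeting any $L+1$ consecutive positions is within one of $F(L)$.

Let $V$ be the space of finitely supported vectors over $\mathbb F_2$ indexed by positions. The *check* $\phi_l\in V$ equals one at $l$ and $l^+$, has independent fair bits strictly between them, and vanishes elsewhere. Different checks are independent. Let $\Lambda$ be their span. The left ends of the checks are distinct, and so are the right ends. This gives the following property.

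> (S) The support of a nonempty sum of checks begins at the smallest of their left ends and finishes at the largest of their right ends.

*Step 2: a preliminary process.* Divide time into slots $\{(s-1)M+1,\dots,sM\}$, $s\in\mathbb Z$. Assign to slot $s$ the positions $(s-1)D+1,\dots,sD$. Let $\omega_t$ be uniform among the nonzero vectors supported on the positions assigned to the slot of $t$. The $\omega_t$, the $\zeta_t$ and the checks are all independent, and $\mathcal G$ is the $\sigma$-field they generate. By (S), $\omega_t\notin\Lambda$.

Given $\mathcal G$, let $\chi_1,\chi_2,\dots$ be independent Haar-distributed homomorphisms from $V/\Lambda$ to $\{\pm1\}$. Define
$$
\tilde{\boldsymbol f}_t=\big(\zeta_t,\ \zeta_t\chi_1(\omega_t),\ \zeta_t\chi_2(\omega_t),\dots\big).
$$
Call $t$ *active* if $\zeta_t\ne0$.

*Step 3: relations between past and future.* Fix $t_*$ and $k\ge1$. The past consists of the times $t\le t_*$, and the future of the times $t\ge t_*+k$. We define positions $a<b$ and subspaces $U^\pm$ in two cases.

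- If $t_*$ and $t_*+k$ are in different slots, $a$ is the last position of the first slot, $b$ is the first position of the second, and $U^\pm=\{0\}$.
- If they share a slot, its positions are $a+1,\dots,b-1$. The spaces $U^-$ and $U^+$ are spanned by the $\omega_t$ at the active past and active future times of that slot, respectively.

Let $W^-$ be spanned by $U^-$ and all vectors supported in $(-\infty,a]$. Let $W^+$ be spanned by $U^+$ and all vectors supported in $[b,\infty)$. Put $\Lambda^\pm=\Lambda\cap W^\pm$. Since $\tau L_1\ge2M$ and $\tau(b-a)\ge k-2M$,
$$
2\tau L\ge\max(k,M)\qquad\text{whenever }L\ge\max(L_1,b-a). \tag{11}
$$

We now expose a basis of $\Lambda^-$. First reveal $(\zeta_t,\omega_t)$ in the past, and expose all checks ending at or before $a$.

In the shared case, also reveal the entries in $(a,b)$ of the checks ending in $(a,b)$. The sums of these checks whose restriction to $(a,b)$ lies in $U^-$ form a linear space. Using only the revealed entries, choose a basis of this space with distinct leftmost checks. Substitute each basis element for its leftmost check, and expose it. The substitution adds to a check only checks that start later. It is therefore unitriangular, and it preserves the joint law of all entries at positions up to $a$.

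By (S), the exposed vectors span $\Lambda^-$. Let $\mathcal E^-$ be the information revealed, and define $\mathcal E^+$ by the mirror-image procedure. As $L_1>D$, the two procedures involve disjoint sets of checks, so $\mathcal E^-$ and $\mathcal E^+$ are independent. Put $\mathcal E=\mathcal E^-\vee\mathcal E^+$, and call the unexposed checks *hidden*. Given $\mathcal E$, the interior entries of the hidden checks, apart from those in a shared slot, are independent fair bits.

Represent each nonzero class of $W^-/\Lambda^-$ by a vector $v$ whose support starts as late as possible. Let $s(v)$ be the smaller of this starting position and $a+1$. Symmetrically, represent each nonzero class of $W^+/\Lambda^+$ by a vector $w$ whose support ends as early as possible. Let $u(w)$ be the larger of this final position and $b-1$. We claim that, for $u\ge b-1$,
$$
P\big\{v+w\in\Lambda\text{ for some }w\in W^+\text{ supported in }(-\infty,u]\ \big|\ \mathcal E\big\}
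\le2^{-\#\{l:\ s(v)<l<b-D,\ l^+>u\}}. \tag{12}
$$

To prove this, we may assume that $s=s(v)<b-D$, which implies $s\le a$. The check starting at $s$ is hidden, by the choice of $v$. Hence $s^+>a$. Suppose that $v+w=\sum_lc_l\phi_l$, using the checks after substitution. Since $w$ vanishes before $b-D$, we must have $c_x=0$ for $x<s$, $c_s=1$, and
$$
c_x=v(x)+\sum_{l<x}c_l\phi_l(x),\qquad s<x<b-D.
$$
This recursion does not involve $w$, so we take it as the definition of the $c_x$. Reveal the hidden entries one position at a time.

If $x\le a$, the sum contains the fresh bit $\phi_s(x)$, so $c_x$ is conditionally fair. Positions $a<x<b-D$ occur only when the slots differ. At such a position $v(x)=0$, and every check covering $x$ is hidden. We show inductively that some $l$ with $l<x\le l^+$ has $c_l=1$; for $x=a+1$, take $l=s$. If such an $l$ has $l^+>x$, then $c_x$ is conditionally fair and $l$ also serves for $x+1$. Otherwise the only such check ends at $x$. Then $c_x=1$, and $l=x$ serves for $x+1$.

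In every case, $c_x=0$ has conditional probability at most $1/2$. By (S), the event in (12) forces $c_l=0$ for each $l$ counted in the exponent, since the substitutions do not involve those checks. This proves (12).

By symmetry, fix $w$ and $s\le a+1$. The conditional probability that $v+w\in\Lambda$ for some $v\in W^-$ supported in $[s,\infty)$ is at most
$$
2^{-\#\{l:\ l<s,\ a+D<l^+<u(w)\}}. \tag{13}
$$

*Step 4: mixing of the preliminary process.* Let $A$ and $A'$ be past and future events for $\tilde{\boldsymbol f}$. Given $\mathcal G$, the restrictions of the $\chi_g$ to $W^-$ are independent Haar-distributed characters of $W^-/\Lambda^-$. Hence $1_A$ has a Fourier expansion
$$
1_A=\sum_{\mathbf v}\hat A(\mathbf v)\prod_g\chi_g(v_g),\qquad\sum_{\mathbf v}\hat A(\mathbf v)^2\le1.
$$
Here $\mathbf v=(v_g)$ runs over finitely supported sequences in $W^-/\Lambda^-$, and the coefficients are $\mathcal E^-$-measurable. Expand $1_{A'}$ in the same way. The constant coefficients $\hat A(0)$ and $\hat A'(0)$ are independent. Therefore
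$$
\operatorname{Cov}(1_A,1_{A'})=E\sum_{\mathbf v\ne0,\ \mathbf w\ne0}\hat A(\mathbf v)\hat A'(\mathbf w)\mathsf K(\mathbf v,\mathbf w),
\qquad\mathsf K(\mathbf v,\mathbf w)=P(v_g+w_g\in\Lambda\text{ for all }g\mid\mathcal E).
$$
For each realization of $\Lambda$, every $\mathbf v$ has at most one partner $\mathbf w$, and conversely. A row or column sum of $\mathsf K$ is thus the probability that a partner exists. In particular $\|\mathsf K\|_2\le1$.

If the slots differ, then $W^-\cap W^+=\{0\}$. In the shared case, this can fail only if the active $\omega_t$ in the slot are linearly dependent. A union bound over subsets of the slot shows that this has probability at most
$$
(1+\pi)^M/(2^D-1)\le2^{1-D}e^{h(M)}\le\tfrac14e^{-h(2k)},
$$
because $k<M$. We next bound $\|\mathsf K\|_2$ when $W^-\cap W^+=\{0\}$.

Let $s(\mathbf v)$ be the smallest $s(v_g)$ and $u(\mathbf w)$ the largest $u(w_g)$, over the nonzero components. If $\mathsf K(\mathbf v,\mathbf w)>0$, a nonzero sum of checks fits in $[s(\mathbf v),u(\mathbf w)]$. By (S) and the definitions, $u(\mathbf w)-s(\mathbf v)\ge\max(L_1,b-a)$.

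For each power of two $R$, consider the entries of $\mathsf K$ with $R\le u-s<2R$. Each of $s$ and $u$ ranges over at most $2R+1$ consecutive values. Split these entries into at most $C_\eta$ cells, within which $s$ and $u$ each vary by at most $\eta R$.

Take a cell with a nonzero entry at $(s_0,u_0)$, and put $L=u_0-s_0$ and $i=i(L)$. Since $D\le\eta L$, (12) and (13) bound the row and column sums of the cell by $2^{-X}$ and $2^{-Y}$, where
$$
X=\#\{l:\ s_0+\eta L<l<b-\eta L,\ \ l^+>u_0+\eta L\},
$$
$$
Y=\#\{l:\ l<s_0-\eta L,\ \ a+\eta L<l^+<u_0-\eta L\}.
$$
We count two kinds of checks. Each kind occupies one residue class modulo $2^i$.

- Checks of type greater than $i$ are longer than $L$. They are counted in $X$ if $l\in(s_0+\eta L,b-\eta L)$, and in $Y$ if $l^+\in(a+\eta L,u_0-\eta L)$. These intervals have total length at least $L-4\eta L$.
- Checks of type $i$ are counted in $X$ if $l\in(u_0+\eta L-L_i,b-\eta L)$, and in $Y$ if $l^+\in(a+\eta L,s_0-\eta L+L_i)$. These intervals have total length at least $2L_i-L-4\eta L$.

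It follows that
$$
X+Y\ge2^{-i}\{\max(L,2L_i)-8\eta L\}-4\ge2(1-8\eta)H(L)-4.
$$
By Schur's test and (10), the cell has norm at most $2^{-(X+Y)/2}\le4e^{-(1+\eta)h(8\tau L)}$. Summing over the cells and over $R$, and using (11), we get
$$
\|\mathsf K\|_2\le4C_\eta e^{-h(2k)}\sum_{j\ge0}e^{-\eta h(2^jM)}\le\tfrac14e^{-h(2k)}.
$$
The last inequality holds for large $M_0$, because $\liminf h(t)/\log t>0$. The mixing coefficients of $\tilde{\boldsymbol f}$ therefore satisfy
$$
\tilde\alpha(k)\le\tfrac12e^{-h(2k)}. \tag{14}
$$

*Step 5: proof of (a) and (b).* Say that two distinct times $t,t'$ *collide* if $\omega_t+\omega_{t'}\in\Lambda$. We claim that
$$
P(t\text{ and }t+k\text{ collide})\le n^{-2}k^{-3}e^{-h(2k)}. \tag{15}
$$
Within one slot, (S) shows that the probability is $1/(2^D-1)$. This is small enough, since $k<M\le n$.

For different slots, use Step 3 with $t_*=t$, and put $L=b-a+2D-2$. By (S), a collision requires $L\ge L_1$. Each chain meeting $[a-D+1,b+D-1]$ has a last position $l$ in this interval, and $l^+\ge b+D$. At most $3D$ of these last positions lie outside $(a,b-D)$. So (12), with $u=b+D-1$, bounds the probability by $2^{3D+1-F}$, where $F=F(L)$.

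By (10) and (11), $h(2k)\le(1-8\eta)F\log2$. We also have
$$
k\le2nL,\qquad\log n\le D/8,\qquad D\le\eta H_1\le\eta F,\qquad L\le2^iF,\qquad1\le i\le F/h(M).
$$
For large $M_0$, these give
$$
(3D+1)\log2+2\log n+3\log k\le3D+3\log L+3\le5\eta F\le8\eta F\log2.
$$
This proves (15).

Define $e_{gt}=\chi_g(\omega_t)$, unless $t$ collides with an earlier active time. In that case, *replace* $(e_{gt})_{g\ge1}$ by fresh independent fair signs.

Given $\mathcal G$, the sign sequences at any two distinct active times are now independent, and each is i.i.d. fair. So the $\boldsymbol f_t$ are identically distributed and pairwise independent. The signs of the $\zeta_t$ are independent of everything else, so a moment vanishes if some time occurs in it an odd number of times. Every other moment of order at most four involves at most two times. This proves (a).

Almost surely, two active times collide exactly when their infinite sequences $(\chi_g(\omega_t))_g$ agree. Such collisions are therefore determined by $\tilde{\boldsymbol f}$. The past of $\boldsymbol f$ up to $t_*$ is a function of the past of $\tilde{\boldsymbol f}$ and of independent fresh signs. Its future from $t_*+k$ agrees with a function of $\tilde{\boldsymbol f}$ from $t_*+\lceil k/2\rceil$ and of other fresh signs, unless a time before $t_*+\lceil k/2\rceil$ collides with a time at or after $t_*+k$. By (14) and (15), the mixing coefficient of $\boldsymbol f$ at lag $k$ is at most
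$$
\tilde\alpha(\lceil k/2\rceil)+\sum_{j\ge k/2}j\cdot n^{-2}j^{-3}e^{-h(2j)}\le e^{-h(k)}.
$$
This proves (b).

*Step 6: proof of (c).* By (15), with probability at least $1-2/n$ there is no replacement at times $1,\dots,n$. On this event, the paths are determined by the restrictions of the $\chi_g$ to the positions $1,\dots,T$, where $T=D\lceil n/M\rceil$ and $\tau T\le2n$.

Such a restriction is determined by its values at the first position of each chain in $[1,T]$. Indeed, every other position is the right end of a check contained in $[1,T]$. Given $\mathcal G$, the paths are therefore i.i.d. and uniform on a set of size $Q\le2^{F(T)+1}$.

It remains to bound $F(T)$. Put $i=i(T)$. The terms $H_j$ with $L_j=L_*$ sum to at most $L_*$. For the other $j\le i$, minimality in (9) gives $H_j\le1+\beta h(16\tau L_j)$. These $L_j$ lie in $[L_*,T]$ and at least double with $j$. So there are $O(\log n)$ of them, and
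$$
\log2\sum_jh(16\tau L_j)\le\int_M^{64n}\frac{h(t)}t\,dt.
$$
Finally, $L_{i+1}>T$. Hence either $T<L_*$, or minimality in (9) gives $2^{-i-1}T\le1+\beta h(32n)$. Each of $L_*$, $\log n$ and $h(32n)$ is $O\{h(n)\}$, and (c) follows. ∎

**Proof of Theorem 3.** Choose $\eta$ in Lemma 4 so small that $\beta\kappa<2$. Since $\log n=O\{h(n)\}$, we can choose $c'>64$ so that, for large $n$,
$$
\beta\int_{64n}^{c'n}\frac{h(t)}t\,dt\ge C_0h(n)+5\log n. \tag{16}
$$
Write $N=N(\kappa,c')$ and $\varepsilon=\varepsilon(\kappa,c')$. Then $1/(c'n)\le\varepsilon^2\le h(t_0)/t_0$. Put $\pi=c_3\varepsilon^2$, where $0<c_3\le\min(1/M_0,1-\nu)$ is a constant small enough that $\pi\le1/4$.

If $N\le n$, take $f_{gt}$ from Lemma 4 with $M=\max(\lceil N\rceil,M_0)$, where we may assume that $M_0$ is an integer. This is allowed, because $M\pi\le c_3M_0h(N)\le h(M)$. If $N>n$, take $f_{gt}=\zeta_te_{gt}$ with i.i.d. fair signs, and let $\mathcal G=\sigma(\zeta_t,t\in\mathbb Z)$. In both cases $Ef_{gt}^2=\sqrt\pi$ and $Ef_{gt}^4=1$.

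*The hypotheses.* Form $G=\lfloor p/d\rfloor$ disjoint groups of $d=\lfloor s_1\pi^{-\iota/2}/4\rfloor$ coordinates. For large $n$ we have $1\le d\le\min(Cp^\nu,n^2)$. Let the $\xi_{it}$ be i.i.d. uniform on $[-1,1]$ and independent of everything else.

Under $P_0$, put $y_{it}=\xi_{it}+f_{gt}$ for $i$ in group $g$, and $y_{it}=\xi_{it}$ for the leftover coordinates. For $g<g'$, define $P_{gg'}$ in the same way, except that group $g'$ also uses $f_{gt}$.

All these processes satisfy Assumption 3, and their joint moments up to order four are those of an i.i.d. sequence. Since $Ey_{it}^4\le4$, Assumption 2 holds. Conditioning on $\boldsymbol f_t$ gives $\theta_{ij}=\operatorname{Var}(y_{it}y_{jt})\ge4/45$, and clearly $\lambda_{\min}(\boldsymbol\Sigma_y)\ge1/3$. Each row satisfies
$$
\sum_j|\sigma_{ij}|^\iota\le1+2d\pi^{\iota/2}\le s_1.
$$
Thus the processes belong to $\mathcal P$. If $N$ is bounded, then $\pi$ is bounded away from zero and the observations are uniformly bounded. The covariance matrices satisfy
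$$
\|\boldsymbol\Sigma_{gg'}-\boldsymbol\Sigma_0\|_2=d\sqrt\pi\ge s_1\pi^{(1-\iota)/2}/8. \tag{17}
$$

*The hypotheses cannot be distinguished.* Let $X_1,\dots,X_G$ be i.i.d. uniform on a set of size $Q$. Choose a pair $g<g'$ uniformly and overwrite $X_{g'}$ by $X_g$. The resulting law has likelihood ratio
$$
Q\binom G2^{-1}\sum_{g<g'}1\{X_g=X_{g'}\}.
$$
The indicators are pairwise independent, so the chi-squared divergence is at most $Q/\binom G2$. We apply this to the factor paths on $\{1,\dots,n\}$, conditionally on $\mathcal G$.

If $N\le n$, then Lemma 4(c), (4) and (16) give $Q\le p^{\beta\kappa}n^{-5}$ with probability tending to one. Since $G\ge p/(2n^2)$ and $\beta\kappa<2$, we have $Q/G^2\to0$.

If $N>n$, then $Q=2^Z$, where $Z$ is the number of active times in the sample. Hence $EQ\le e^{n\pi}\le p^{c_3}$, while $G\ge p^{1-\nu}/C$. So $EQ/G^2\to0$.

In both cases, the total variation distance between the laws of the sample under $P_0$ and under the uniform mixture $\bar P$ of the $P_{gg'}$ tends to zero.

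For any estimator, let $A=\{\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma_0\|_2<d\sqrt\pi/2\}$. Then $P_0(A^c)+\bar P(A)\ge1-o(1)$, uniformly in the estimator. By (17), under one of the hypotheses the error is at least $d\sqrt\pi/2$ with probability at least $1/2-o(1)$. Since $\pi=c_3\varepsilon^2$, the theorem follows. ∎

**Proof of Corollary 1.** By (4),
$$
N(\kappa,c)^{\gamma_2}=\max\{t_0^{\gamma_2},\ (cn)^{\gamma_2}-\kappa\gamma_2K_3^{-1}\log p\}.
$$
If $c_1$ is small, then $N\asymp n$ in Theorem 1, and $\varepsilon^2\le C\log p/n$. If $c_2$ is large, then $N=t_0$ in Theorem 3, and $\varepsilon$ is bounded away from zero. ∎

**Proof of Corollary 2.** Take $\gamma=1/2$ and $t_0=\max(e^2,e^{1/\rho})$. By (4),
$$
\log^2N(\kappa,c)=\max\{\log^2t_0,\ \log^2(cn)-2\kappa\rho^{-1}\log p\}. \tag{18}
$$
If $\log p=O(\log n)$, then $N\asymp n$ and $\varepsilon^2\asymp\log p/n$ in both theorems.

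Suppose that $y=\log p/\log n\to\infty$ and $\log p=o(n)$. Either $N=t_0$, in which case $\varepsilon$ is bounded away from zero, or (18) gives $n/N\ge e^{y/C}$ for large $n$. In the latter case,
$$
\varepsilon^2=\frac{h(N)}N\ge\Big(\frac nN\Big)^{1/2}\frac{h(n)}n\ge\frac{\rho\,e^{y/(2C)}}{y}\cdot\frac{\log p}n.
$$
In both cases $n\varepsilon^2/\log p\to\infty$, and Theorem 3 proves (i).

If $x_n\to x<1$ and $\kappa$ is close to $2\log2$, then (18) gives
$$
\varepsilon(\kappa,c)=n^{-\frac12\{1-\kappa x/(2\log2)\}^{1/2}+o(1)}.
$$
Let $\kappa\downarrow2\log2$ in Theorem 1 and $\kappa\uparrow2\log2$ in Theorem 3 to obtain (ii).

If $\liminf x_n>1$, then for some $\kappa<2\log2$ we have $N(\kappa,c')=t_0$ for all large $n$. Theorem 3 gives (iii). ∎

## References

Avella-Medina, M., Battey, H. S., Fan, J. and Li, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. *Biometrika* 105, 271–284.

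Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* 36, 2577–2604.

Bradley, R. C. and Pruss, A. R. (2009). A strictly stationary, N-tuplewise independent counterexample to the central limit theorem. *Stochastic Process. Appl.* 119, 3300–3318.

Cai, T. T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. *J. Amer. Statist. Assoc.* 106, 672–684.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* 40, 2389–2420.

Chen, X., Xu, M. and Wu, W. B. (2013). Covariance and precision matrix estimation for high-dimensional time series. *Ann. Statist.* 41, 2994–3021.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* 10, 689–701.

Dendramis, Y., Giraitis, L. and Kapetanios, G. (2021). Estimation of time-varying covariance matrices for large datasets. *Econometric Theory* 37, 1100–1134.

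Han, F. and Wu, W. B. (2019). Probability inequalities for high dimensional time series under a triangular array framework. arXiv:1907.06577.

Knutson, A., Lam, T. and Speyer, D. E. (2013). Positroid varieties: juggling and geometry. *Compos. Math.* 149, 1710–1752.

Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* 31, 16–30.

Kschischang, F. R. and Sorokine, V. (1995). On the trellis structure of block codes. *IEEE Trans. Inform. Theory* 41, 1924–1937.

Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for α-mixing sequences via median-of-means. arXiv:2610.15974.

Merlevède, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probab. Theory Related Fields* 151, 435–474.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.

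Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer.

Rothman, A. J., Levina, E. and Zhu, J. (2009). Generalized thresholding of large covariance matrices. *J. Amer. Statist. Assoc.* 104, 177–186.

Rousseeuw, P. J. and Bassett, G. W. (1990). The remedian: a robust averaging method for large data sets. *J. Amer. Statist. Assoc.* 85, 97–104.

Shu, H. and Nan, B. (2019). Estimation of large covariance and precision matrices from temporally dependent observations. *Ann. Statist.* 47, 1321–1350.

Wang, D. and Tsay, R. S. (2023). Rate-optimal robust estimation of high-dimensional vector autoregressive models. *Ann. Statist.* 51, 846–877.

Xu, H., Guerrier, S., Li, R. and Ke, Y. (2026). On tail-robust autocovariance matrix estimation for high-dimensional and potentially nonstationary time series. arXiv:2609.04418.

Zhang, W. and Gao, Z. (2026). Adaptive long-run variance thresholding for sparse covariance estimation in high-dimensional time series. arXiv:2605.14491.
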